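\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\re}{\mathrm{re}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}

\title{{\Large\bf On the Distance between the Nucleon and the Center of the\\ Approximate Core in Flow Games with Public Arcs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the optimal approximate core of a unit-capacity flow game with public arcs locates its nucleon.
Suppose that each of $n$ players owns one arc and that the nucleon is a single point, and scale payoffs so that the optimal approximate core is a $0/1$ polytope.
Let $\tau$ be the largest worth of a coalition that is tight on this whole polytope.
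We show that the nucleon lies within $O(\sqrt{(\log n)/\tau})$ of the center of the polytope in every coordinate.
For large $n$ and $2\leq\tau\leq n^{1/20}$ we give matching examples, in which one public arc leaves the polytope unchanged and moves a payoff by $\Omega(\min\{1,\sqrt{(\log n)/\tau}\})$.
For polylogarithmic $\tau\geq 2$, this quantity is also the order of the smallest error attainable in $\mathsf{NC}$, unless $\mathsf{NC}=\mathsf{P}$.
Under the $k$-Cycle Hypothesis, inverse polynomial error requires essentially quadratic time.
\end{abstract}

\section{Introduction}

A flow game describes how the owners of the arcs of a network share the revenue from a maximum flow.
When every arc has an owner, Kalai and Zemel \cite{KZ82} show that paying the arcs of a minimum cut satisfies every coalition.
Many networks also contain public arcs, which anyone may use.
Several coalitions can then count on the same public arc, and the core may be empty.
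Reijnierse et al. \cite{RMPT96} determine when this happens for unit capacities.

For games with an empty core, the optimal approximate core guarantees every coalition the largest possible fraction of its worth.
The nucleon of Faigle et al. \cite{FKFH98} refines this guarantee lexicographically.
Kern and Paulusma \cite{KP09} compute the nucleon of unit-capacity flow games without public arcs.
Liu, Xiao, Lu and Fang \cite{LXLF24} allow public arcs and prove two theorems.
The first describes the optimal approximate core, up to scaling, as the convex hull of the minimum cuts that consist of private arcs.
The second computes the nucleon in polynomial time through a sequence of linear programs.
The nucleolus of these games is also computable in polynomial time \cite{PRB06,LXF26}.
The hardness results that we know of concern general capacities \cite{DFS09,KP09} or other games \cite{AC26}.

The first theorem of \cite{LXLF24} needs only one maximum flow, while the second takes up to $n$ rounds for $n$ players.
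In this work, we ask whether the nucleon can instead be read off from the optimal approximate core, or obtained at a similar cost.
We keep the model of \cite{LXLF24}, with unit capacities and one arc per player, and assume that the nucleon is a single point.
Payoffs are scaled so that the optimal approximate core is a $0/1$ polytope, and errors are additive and measured per player.
The answer depends on the largest worth $\tau$ of a coalition that is tight on the whole polytope.
\begin{itemize}
  \item The nucleon is within $20\sqrt{(\ln n)/\tau}$ of a center that depends only on the polytope.
  It equals this center if the core is non-empty.
  \item For large $n$ and $2\leq\tau\leq n^{1/20}$, adding one public arc can preserve the polytope and move a payoff by $\Omega(\min\{1,\sqrt{(\log n)/\tau}\})$.
  If moreover $\tau=o(\log n)$, the payoff can move from $o(1)$ to $1-o(1)$.
  \item For polylogarithmic $\tau\geq 2$, error $O(\min\{1,\sqrt{(\log n)/\tau}\})$ is attainable in $\mathsf{NC}$, and a small constant multiple of this error is $\mathsf{P}$-hard.
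  Every constant error below the trivial value $1/2$ is $\mathsf{P}$-hard already when the maximum flow is $2$.
  \item On networks with $m$ arcs, error $1/(18m)$ is at least as hard as answering $\Theta(m)$ reachability queries in a digraph of size $\Theta(m)$.
  This takes time $m^{2-o(1)}$ under the $k$-Cycle Hypothesis.
\end{itemize}

Our proofs use the vertex potentials of \cite{PRB06,LXLF24}, a variant of the jumps of \cite{LXLF24}, and the order on minimum cuts of Picard and Queyranne \cite{PQ80}.
The center is an analogue of the lexicographically minimal Lipschitz extension studied by Kyng et al. \cite{KRSS15}.
Lemma \ref{lem:stability} adapts two ideas from the theory of infinity harmonic functions, a tug-of-war walk \cite{PSSW09} and a comparison argument for finite differences \cite{AS10}.
Lemma \ref{lem:verify} is a criterion in the spirit of Kohlberg \cite{Kohl71}.
The examples rest on an effect of public arcs: they decide how much additional flow a coalition can use to dilute its relative excess.
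This changes certain constraints by a factor $1-1/\tau$, and we amplify the change by embedding a biased random walk in the network.

The paper proceeds as follows.
Section \ref{sec:prelim} fixes notation.
Sections \ref{sec:core} and \ref{sec:nucleon} analyze the core and the nucleon of an auxiliary game.
Section \ref{sec:lane} constructs the networks for the lower bounds.
Section \ref{sec:main} states and proves the main results.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Cooperative game theory}

Let $\Gamma=(N,\gamma)$ be a cooperative game with $\gamma\geq 0$, and write $x(S)=\sum_{e\in S}x(e)$.
An \emph{allocation} is a vector $\bx\geq 0$ with $x(N)=\gamma(N)$.
For a coalition $S$ with $\gamma(S)>0$, the \emph{relative excess} is $\re_{\bx}(S)=x(S)/\gamma(S)-1$.
Coalitions of worth zero impose no condition, so from now on all coalitions have positive worth.
The \emph{$\epsilon$-approximate core} $\mathcal{C}_\epsilon(\Gamma)$ consists of the allocations whose relative excesses are all at least $\epsilon$.
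It is \emph{optimal} for the largest value $\epsilon^*$ at which it is non-empty.
The \emph{nucleon} $\eta(\Gamma)$ consists of the allocations whose relative excesses, sorted in non-decreasing order, are lexicographically largest.
Canceling common entries of two sorted vectors gives the following test.

\begin{lemma}\label{lem:lex}
Let $\mathcal{S}$ be the set of coalitions with $x(S)\neq y(S)$.
If $\mathcal{S}\neq\emptyset$ and $\min_{\mathcal{S}}\re_{\bx}>\min_{\mathcal{S}}\re_{\by}$, then $\bx$ is lexicographically better than $\by$.
\end{lemma}

\subsection{Flow game}

Let $D=(V,E;s,t)$ be a network with unit capacities, possibly with parallel arcs.
The arcs in $N\subseteq E$ are \emph{private} and the others are \emph{public}.
Let $n=|N|$ and $m=|E|$.
In the flow game $\Gamma_D=(N,\gamma)$, the worth $\gamma(S)$ is the maximum number of arc-disjoint $s$-$t$ paths whose private arcs lie in $S$.
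Let $\sigma_E=\gamma(N)$, and let $\sigma_N$ be the maximum number of $s$-$t$ paths no two of which share a private arc.

\begin{assumption}\label{ass}
No $s$-$t$ path consists of public arcs only, and $\sigma_N\geq 2$.
\end{assumption}

We make this assumption throughout.
If $\sigma_N=1$, the nucleon is the entire core \cite{LXLF24}.

\begin{lemma}[Liu et al. \cite{LXLF24}]\label{lem:source}
The nucleon of $\Gamma_D$ is a single point, $\epsilon^*=\sigma_E/\sigma_N-1$, and
\[
\mathcal{C}:=\tfrac{\sigma_N}{\sigma_E}\,\mathcal{C}_{\epsilon^*}(\Gamma_D)=\{\bx\geq 0: x(N)=\sigma_N,\ x(N\cap P)\geq 1\text{ for every $s$-$t$ path }P\}.
\]
The vertices of $\mathcal{C}$ are the incidence vectors of the smallest $s$-$t$ cuts contained in $N$.
\end{lemma}

\subsection{Auxiliary game}

As in \cite{LXLF24}, let $\widetilde{\Gamma}_D$ be obtained by raising the worth of $N$ to $\sigma_N$.
Its core is $\mathcal{C}$ and its nucleon is
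\[
\bx^*=\tfrac{\sigma_N}{\sigma_E}\,\eta(\Gamma_D).
\]
We continue to compute relative excesses with $\gamma$.
This affects only the constant entry of $N$, so $\bx^*$ is the lexicographically best point of $\mathcal{C}$.
The \emph{error} of an estimate $\by$ of the nucleon is $\|\by-\bx^*\|_\infty$.
Since $\mathcal{C}\subseteq[0,1]^N$, the constant estimate $1/2$ has error at most $1/2$.

The \emph{slack} of a facet of $\mathcal{C}$ is the affine function on $\mathcal{C}$ that vanishes on the facet and has maximum $1$.
The \emph{center} $\bx^\circ$ is the point of $\mathcal{C}$ whose sorted vector of slacks is lexicographically largest.
It depends only on the polytope, and Lemmas \ref{lem:center} and \ref{lem:stability} will show that it is unique.

The \emph{tight value} of $D$ is
\[
\tau=\max\{\gamma(S): x(S)=\gamma(S)\text{ for all }\bx\in\mathcal{C}\}.
\]
We have $1\leq\tau\leq\sigma_E$.
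If $\Gamma_D$ has a non-empty core, then $S=N$ shows that $\tau=\sigma_E=\sigma_N$.

\section{The core of $\widetilde{\Gamma}_D$}
\label{sec:core}

In this section, we describe $\mathcal{C}$ by potentials and give a local condition that forces a point to be close to the center.

Fix a family $\mathscr{B}$ of $\sigma_N$ paths from $s$ to $t$ that share no private arc, and let $B$ be its arc set.
Let $\preceq$ be the preorder on $V$ generated by two rules for each arc $(u,v)$: $u\preceq v$ if $(u,v)\in B$, and $v\preceq u$ if $(u,v)\notin B\cap N$.
Let $\Pi$ be the poset of those equivalence classes that contain a vertex of $B$, and let $V_0$ be the union of these classes.
A vertex of $V_0$ also denotes its class.
The least class is $s$ and the greatest is $t$, and the others are \emph{inner}.
Every class except $s$ is entered from another class by an arc of $B\cap N$.
Hence $|\Pi|\leq n+1$.

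A \emph{potential} is an order-preserving map $\phi:\Pi\to[0,1]$ with $\phi(s)=0$ and $\phi(t)=1$.
We extend it to an order-preserving map on $V$ by $\phi(v)=\max(\{0\}\cup\{\phi(u):u\in V_0,\ u\preceq v\})$.
Let $x_\phi(e)=\phi(v)-\phi(u)$ for $e=(u,v)\in B\cap N$, and $x_\phi(e)=0$ for $e\in N\setminus B$.
The next lemma restates the potential description of \cite{LXLF24}.

\begin{lemma}\label{lem:bijection}
The map $\phi\mapsto\bx_\phi$ is an affine bijection from the potentials onto $\mathcal{C}$.
\end{lemma}
\begin{proof}
Regard payoffs as arc lengths, with length $0$ on public arcs.
Under $\bx_\phi$, every arc $(u,v)$ has length at least $\phi(v)-\phi(u)$, with equality on $B$.
Thus $\bx_\phi\in\mathcal{C}$, and $\phi$ is recovered by summing along $\mathscr{B}$.
Conversely, let $\bx\in\mathcal{C}$.
Since $x(N)=\sigma_N$, the paths of $\mathscr{B}$ are shortest paths of length $1$, and $\bx$ vanishes outside $B$.
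So the distance from $s$ respects $\preceq$ and defines a potential $\phi$ with $\bx_\phi=\bx$.
\end{proof}

A \emph{pair} is an ordered pair $(a,b)$ of classes in $\Pi$ with $a\prec b$, and its \emph{gap} is $\phi(b)-\phi(a)$.
It is \emph{covering} if no class of $\Pi$ lies strictly between $a$ and $b$.
For inner $v$, let $\phi_0(v)$ be $1$ minus $1/n$ times the number of steps in a longest chain from $v$ to $t$.
This defines a potential $\phi_0$ with all gaps at least $1/n$.

An arc is \emph{tight} if it belongs to $B$ or has both ends in one class of $\Pi$.
A \emph{jump} is a path of non-tight arcs whose ends, and no other vertices, lie in $V_0$.
Every $s$-$t$ path splits into tight arcs and jumps.

\begin{lemma}\label{lem:jumps}
The following properties hold.
\begin{enumerate}[label=\roman*)]
\item Every vertex of $V_0$ is reachable from $s$, and reaches $t$, along tight arcs.
\item If a jump leads from $u$ to $v$, then $v\prec u$.
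\item For a covering pair $(a,b)$, there is an arc of $B\cap N$ from $a$ to $b$ or a jump from $b$ to $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
A generating relation at a vertex outside $B$ comes from an arc in the opposite direction.
For i), let $v\in V_0$ lie outside $B$.
Follow generating relations within its class, upward and downward, until they first meet $B$.
This gives tight paths from $B$ to $v$ and from $v$ to $B$.
For ii), we have $v\preceq u$, and equivalence would make all arcs of the jump tight.
For iii), take a shortest sequence of generating relations from $a$ to $b$.
None of its intermediate vertices is in $V_0$, so it is an arc of $B\cap N$ or a reversed jump.
\end{proof}

We call $(v,u)$ the pair of a jump from $u$ to $v$.
For a family $\mathcal{P}$ of arc-disjoint $s$-$t$ paths, $\gap(\mathcal{P})$ denotes the total gap of its jumps.
If $f$ is the arc set of an integral flow, possibly with cycles, then summing $\phi(v)-\phi(u)$ over $f$ gives
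\begin{equation}\label{eq:flow}
x_\phi(N\cap f)=\mathrm{val}(f)+\sum_{(u,v)\in f\text{ non-tight}}\big(\phi(u)-\phi(v)\big).
\end{equation}
Each term of the sum is non-negative, and the values of $\phi$ outside $V_0$ cancel.

For each coalition $S$, fix a family $\mathcal{P}_S$ of $\gamma(S)$ arc-disjoint $s$-$t$ paths available to $S$.
The \emph{pairs of $S$}, counted with multiplicity, are the pairs of the jumps of $\mathcal{P}_S$ and the pairs $(u,v)$ given by the arcs of $S\cap B$ that join distinct classes and are not used by $\mathcal{P}_S$.
By \eqref{eq:flow},
\begin{equation}\label{eq:pairs}
x_\phi(S)-\gamma(S)=\text{the total gap of the pairs of }S.
\end{equation}
Applying \eqref{eq:pairs} to $\phi_0$ shows that there are $\tau$ arc-disjoint $s$-$t$ paths without jumps.

Let $K\geq 1$.
A potential is \emph{$K$-balanced from below} if the inner classes have \emph{levels} $\lambda(v)\in[\frac{1}{3n},1]$ such that, for every inner $v$,
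\begin{enumerate}[label=(B\arabic*)]
\item every pair containing $v$ has gap at least $\lambda(v)$;
\item some pair $(u,v)$ has gap at most $K\lambda(v)$, where $u=s$ or $\lambda(u)\leq\lambda(v)$.
\end{enumerate}
It is \emph{$K$-balanced from above} if the same holds with $(v,u)$ and $t$ in (B2).
It is \emph{$K$-balanced} if both conditions hold, possibly with different levels.

\begin{lemma}\label{lem:center}
The potential of a center is $1$-balanced.
\end{lemma}
\begin{proof}
We may assume that an inner class exists.
The potentials form an order polytope, whose facets correspond to the covering pairs \cite{Stan86}.
The gap of $(a,b)$ equals $1$ at the indicator of $\{v:v\succeq b\}$, so the slacks are the gaps of the covering pairs.
At a center they are at least $1/n$, by comparison with $\phi_0$.
Let $\lambda(v)$ be the least gap at $v$.
It is attained on both sides of $v$, since otherwise a small change of $\phi(v)$ improves the sorted slacks.
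These levels satisfy (B1) and both versions of (B2).
\end{proof}

\begin{lemma}\label{lem:stability}
If $\phi$ and $\psi$ are $K$-balanced, then $\|\bx_\phi-\bx_\psi\|_\infty\leq 10\sqrt{(K-1)\ln n}$.
\end{lemma}
\begin{proof}
By symmetry, it suffices to prove $\psi(v_0)-\phi(v_0)\leq 5\sqrt{(K-1)\ln n}$ for every inner $v_0$.
Let $\mu$ be the levels of $\psi$ from below and $\lambda$ the levels of $\phi$ from above.
For $\beta\in(0,1]$, put
\[
\Phi=(1-e^{-\beta\phi})/\beta,\qquad \Lambda=e^{-\beta\phi}\lambda,\qquad \kappa=\min\{\mu,\Lambda\}.
\]
Then $\Phi$ is an increasing concave function of $\phi$ with slope at most $1$.
Moreover, $\phi-\beta/2\leq\Phi\leq\phi$ and $1/(3en)\leq\kappa\leq 1$.
Walk from $v_0$ until $s$ or $t$ is reached, using the following rule at the current class $v$.

Case 1: $\mu(v)\leq\Lambda(v)$.
Move down to the class $u$ given by (B2) for $\psi$.
Then $\psi$ falls by at most $K\mu(v)$.
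By (B1) and concavity, $\Phi$ falls by at least $\Lambda(v)\geq\mu(v)$.
If $u$ is inner, then $\kappa(u)\leq\mu(u)\leq\kappa(v)$.

Case 2: $\mu(v)>\Lambda(v)$.
Move up to the class $u$ given by (B2) for $\phi$.
By concavity, $\Phi$ rises by at most $K\Lambda(v)$.
By (B1), $\psi$ rises by at least $\mu(v)>\Lambda(v)$.
If $u$ is inner, then $\kappa(u)\leq\Lambda(u)\leq e^{-\beta(\phi(u)-\phi(v))}\kappa(v)$.

The range of $\kappa$ shows that the upward moves raise $\phi$ by at most $\ln(3en)/\beta+1$ in total, where the last term accounts for a final move to $t$.
Hence the walk is finite, and the total variation of $\Phi$ along it is at most $2\ln(3en)/\beta+3$.
In both cases, $\psi-\Phi$ falls by at most $K-1$ times the absolute change of $\Phi$.
At the end of the walk, $\psi-\Phi\leq\beta/2$.
Since $2\ln(3en)+3\leq\frac{25}{2}\ln n$ for $n\geq 2$, we obtain
\[
\psi(v_0)-\phi(v_0)\leq\psi(v_0)-\Phi(v_0)\leq\frac{\beta}{2}+\frac{25(K-1)\ln n}{2\beta}.
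\]
Take $\beta=5\sqrt{(K-1)\ln n}$, or let $\beta\to0$ if $K=1$.
If this value exceeds $1$, there is nothing to prove.
\end{proof}

We conclude this section with a parallel algorithm for the center.

\begin{lemma}\label{lem:sweeps}
Given an integer $q\geq1$, a point of $\mathcal{C}$ within $\ell_\infty$-distance $20\sqrt{(\ln n)/q}$ of $\bx^\circ$ can be computed in parallel time $q\log^{O(1)}(mq)$ with $(mq)^{O(1)}$ processors.
\end{lemma}
\begin{proof}
Give the public arcs capacity $n$ and all arcs cost $1$.
The support of an integral minimum cost maximum flow is acyclic and serves as $B$.
By the standard reduction (see \cite{KUW86}), this is a bipartite perfect matching problem with polynomially bounded weights.
Chatterjee et al. \cite{CGGRT26} show that an optimal such matching can be found in $\mathsf{NC}$.
A transitive closure then gives $\Pi$.

Let $a_0=q$, $a_{i+1}=a_i+\lfloor a_i/q\rfloor$ and $\lambda_i=a_i/(qn)$.
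Starting from $\phi_0$, sweep $i\geq1$ keeps the values at $s$ and $t$ and sets
\[
\phi_i(v)=\begin{cases}
\min\{\phi_{i-1}(v),\ \max_{u\prec v}\phi_i(u)+\lambda_i\}, & i\text{ odd},\\
\max\{\phi_{i-1}(v),\ \min_{u\succ v}\phi_i(u)-\lambda_i\}, & i\text{ even}.
\end{cases}
\]
We record three facts for odd $i$.
The facts for even $i$ are symmetric.
\begin{enumerate}[label=\roman*)]
\item After sweep $i$, every inner $v$ has a pair $(u,v)$ with gap at most $\lambda_i$.
The symmetric statement also holds for $i=0$.
\item If $v$ moves in sweep $i$, every pair $(u,v)$ then has gap at least $\lambda_i$.
Otherwise no such gap shrinks.
Hence all $\phi_i$ are potentials, and a gap that is at least $\lambda_i$ after sweep $i$ remains so.
\item $\phi_i\leq\phi_{i+1}\leq\phi_{i-1}$.
The second inequality follows by induction downward from $t$, using i) for sweep $i-1$.
Hence a class that stays put in one sweep never moves again.
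\end{enumerate}
Nothing moves once $\lambda_i>1$, which happens after $O(q\log n)$ sweeps.
Let $\psi$ be the final potential.

For inner $v$, let $i=i(v)$ be the least odd index with $\phi_i(v)=\phi_{i+1}(v)$, and give $v$ the level $\lambda_{\max\{i-2,0\}}$.
If $i\geq3$, then $v$ moves in sweeps $i-2$ and $i-1$.
So (B1) follows from ii).
Let $(u,v)$ be the pair given by i) after sweep $i$.
As $v$ stays put in sweep $i+1$, so does $u$.
Thus the final gap of $(u,v)$ is at most $\lambda_i$, and $u=s$ or $i(u)\leq i$.
This proves (B2) with $K=(1+1/q)^2\leq1+3/q$.
Even indices give balance from above in the same way.
Lemmas \ref{lem:center} and \ref{lem:stability} now bound $\|\bx_\psi-\bx^\circ\|_\infty$.

Finally, all values are multiples of $1/(qn)$.
For odd $i$ and inner $v$, we have $\phi_i(v)\geq y$ if and only if $\phi_{i-1}(v)\geq y$ and $\phi_i(u)\geq y-\lambda_i$ for some $u\prec v$.
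So each sweep is a reachability problem on $O(qn^2)$ states $(v,y)$, which takes polylogarithmic parallel time.
\end{proof}

\section{The nucleon of $\widetilde{\Gamma}_D$}
\label{sec:nucleon}

In this section, we show that the potential $\phi^*$ of $\bx^*$ is nearly balanced.
Assume that $\tau\geq2$.
Let $K=1$ if $\Gamma_D$ has a non-empty core, and $K=\frac{\tau+1}{\tau-1}$ otherwise.
Gaps and relative excesses refer to $\phi^*$.

Let $\{s,t\}\subseteq F\subsetneq\Pi$.
A pair is \emph{free} if it is not contained in $F$, and a jump is free if its pair is.
A coalition $S$ is free if the affine function $\phi\mapsto x_\phi(S)$ has a non-zero coefficient outside $F$.
By \eqref{eq:pairs}, a free coalition has a free pair.
Free coalitions exist: take an arc of $B\cap N$ that enters a class outside $F$, together with the private arcs of a jump-free path that avoids it.
Define
\[
\epsilon_F=\min\{\re(S):S\text{ is free}\},\qquad
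\lambda_F=\max_{\mathcal{P}}\big(\epsilon_F(|\mathcal{P}|-1)-\gap(\mathcal{P})\big),
\]
where $\mathcal{P}$ ranges over the families of arc-disjoint $s$-$t$ paths without free jumps.

Coalitions without pairs have relative excess $0$ throughout $\mathcal{C}$, and they are the only such coalitions under $\phi_0$.
Since $\bx^*$ minimizes the number of zeros, we have $\epsilon_F>0$.
The $\tau$ jump-free paths then give
\begin{equation}\label{eq:lambda}
\lambda_F\geq(\tau-1)\epsilon_F\geq\epsilon_F>0.
\end{equation}
In particular, a family attaining $\lambda_F$ has at least two paths.
It follows that neither $\epsilon_F$ nor $\lambda_F$ decreases as $F$ grows.

\begin{lemma}\label{lem:lower}
Every free pair has gap at least $\lambda_F$.
\end{lemma}
\begin{proof}
It suffices to consider a free covering pair $(a,b)$, say with gap $d$.
Let $\mathcal{P}$ attain $\lambda_F$.
We find a free coalition $S$ with
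\begin{equation}\label{eq:goal}
\gamma(S)\geq|\mathcal{P}|-1\quad\text{and}\quad x^*(S)-\gamma(S)\leq\gap(\mathcal{P})+d.
\end{equation}
Then $\epsilon_F(|\mathcal{P}|-1)\leq\gap(\mathcal{P})+d$, which is the claim.

Case 1: an arc $e\in B\cap N$ leads from $a$ to $b$.
Delete from $\mathcal{P}$ the path containing $e$, if there is one.
The remaining private arcs and $e$ form a free coalition satisfying \eqref{eq:goal}.

Case 2: there is no such arc.
By Lemma \ref{lem:jumps}, there is a jump $Q$ from some $u\in b$ to some $v\in a$, and there are tight paths from $s$ to $u$ and from $v$ to $t$.
These two paths have no common vertex.
Otherwise there would be a tight walk from $a$ to $b$, and as $(a,b)$ is covering, it would contain an arc as in Case 1.
So the two paths and $Q$ form an $s$-$t$ path $P^*$.

Choose $w\in\{a,b\}\setminus F$, and let $e^*$ be the arc of $Q$ incident with $w$.
Since $\mathcal{P}$ has no free jump, it uses no non-tight arc incident with $w$.
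Let $P'$ be the maximal subpath of $P^*$ that contains $e^*$ and no arc of $\mathcal{P}$.
Its first vertex $p$ and last vertex $p'$ both lie on paths of $\mathcal{P}$.
If some path of $\mathcal{P}$ visits $p$ and later $p'$, replace its $p$-$p'$ part by $P'$.
Otherwise delete the $p$-$t$ part of a path through $p$ and the $s$-$p'$ part of a path through $p'$, which are arc-disjoint, and add $P'$.

Either way we obtain an integral flow $f$ of value at least $|\mathcal{P}|-1$.
By \eqref{eq:flow}, $S=N\cap f$ satisfies \eqref{eq:goal}.
The only non-tight arc of $f$ incident with $w$ is $e^*$.
So $\phi(w)$ has coefficient $\pm1$ in \eqref{eq:flow}, and $S$ is free.
\end{proof}

Call a pair \emph{critical} if it is a free pair of a free coalition $S$ with $\re(S)=\epsilon_F$.

\begin{lemma}\label{lem:upper}
Every critical pair has gap at most $K\lambda_F$.
\end{lemma}
\begin{proof}
Let $S$ be as in the definition.
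Its pairs have total gap $\epsilon_F\gamma(S)$.
If the core is non-empty, then $\gamma(S)<x^*(S)\leq\sigma_N=\tau$, so this total is at most $(\tau-1)\epsilon_F\leq\lambda_F$.

In general, suppose that $S$ has $j$ free pairs.
The paths of $\mathcal{P}_S$ without free jumps form a family $\mathcal{P}$ with $|\mathcal{P}|\geq\gamma(S)-j$.
The free pairs of $S$ therefore have total gap at most
\[
\epsilon_F\gamma(S)-\gap(\mathcal{P})\leq\lambda_F+(j+1)\epsilon_F.
\]
Each has gap at least $\epsilon_F$, by Lemma \ref{lem:lower} and \eqref{eq:lambda}.
So each has gap at most $\lambda_F+2\epsilon_F\leq\frac{\tau+1}{\tau-1}\lambda_F$.
\end{proof}

\begin{lemma}\label{lem:balanced}
The potential $\phi^*$ is $K$-balanced.
\end{lemma}
\begin{proof}
Regard the critical pairs as directed edges and contract $F$ to one vertex.
Suppose that the resulting digraph is acyclic.
Then some function $\Delta$ on $\Pi$ vanishes on $F$ and increases strictly along every critical pair.
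For small $\delta>0$, the function $\phi^*+\delta\Delta$ is a potential by Lemma \ref{lem:lower}.
It changes the payoffs of free coalitions only, and gives all of them relative excess above $\epsilon_F$.
By Lemma \ref{lem:lex}, this contradicts the optimality of $\bx^*$.

So there is a cycle, and it passes through $F$ because $\prec$ is acyclic.
It gives a chain of at least two critical pairs with both ends in $F$ and all other classes outside $F$.
Give these other classes the level $\lambda_F$ and add them to $F$.
Starting with $F=\{s,t\}$, repeat until $F=\Pi$.
The assigned levels never decrease, so Lemmas \ref{lem:lower} and \ref{lem:upper} give (B1) and both versions of (B2).
The first chain joins $s$ to $t$ in at most $n$ steps, so all levels are at least $1/(Kn)\geq1/(3n)$.
\end{proof}

\section{The nucleon of lane networks}
\label{sec:lane}

In this section, we construct networks whose nucleons can be determined explicitly.

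\subsection{Lane networks}

Let $\tau\geq2$.
Let $G$ be an acyclic digraph whose vertices are $s$, $t$ and a set of \emph{nodes}, and which contains $(s,v)$ and $(v,t)$ for every node $v$.
We call its arcs \emph{edges}.
Every node has an \emph{entry} and an \emph{exit} in $\{1,\dots,\tau\}$.
A \emph{lane network} on $G$ consists of the following arcs.
\begin{itemize}
\item For $1\leq i\leq\tau$, \emph{lane} $i$ is a path $s,s_i,t_i,t$ in which only the middle arc is private.
\item A node $v$ with entry $i$ and exit $j$ has private arcs $(s_i,v)$ and $(v,t_j)$.
\item An edge $(u,v)$ between nodes gives a public arc $(v,u)$.
\item Any set of public arcs $(s_i,s_j)$, called \emph{connectors}, may be added.
\end{itemize}
We also allow parallel copies of the private arc of a lane, or of both private arcs of a node in equal numbers.

The lanes and the paths $s,s_i,v,t_j,t$, one for each copy, serve as $\mathscr{B}$, because the private arcs leaving $\{s_1,\dots,s_\tau\}$ form a cut of the same size.
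All $s_i$ lie in the class of $s$, all $t_i$ lie in the class of $t$, and $\Pi$ is the reachability order of $G$.
The jumps are the arcs between nodes, and player $(s_i,v)$ receives $\phi(v)$.
Both $\sigma_E$ and the tight value equal $\tau$.
Note that $\mathcal{C}$, $\sigma_N$ and $\sigma_E$ do not depend on the connectors.

\begin{lemma}\label{lem:verify}
Let $\phi$ be a potential of a lane network, and let $\rho$ be a function on the edges with the following properties.
\begin{enumerate}[label=(\alph*)]
\item At every node, the minimum of $\rho$ over the incident edges is attained by an entering edge and by a leaving edge.
\item If an edge $e$ is a pair of $S$, then $\re_{\bx_\phi}(S)\geq\rho(e)$.
\item Every edge $e$ has a coalition $S_e$ with $\re_{\bx_\phi}(S_e)\leq\rho(e)$ whose payoff, as a function of the potential, is a constant plus the gap of $e$ plus the gaps of some edges $e'$ with $\rho(e')<\rho(e)$.
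\end{enumerate}
Then $\bx_\phi=\bx^*$.
\end{lemma}
\begin{proof}
Let $\psi\neq\phi$ be a potential, and let $\epsilon$ be the least value of $\rho$ on an edge whose gap differs under $\phi$ and $\psi$.
An edge attaining $\epsilon$ has an end $v$ with $\psi(v)\neq\phi(v)$.
If $\psi(v)>\phi(v)$, follow the leaving edges given by (a) from $v$ to $t$.
Otherwise follow the entering edges back to $s$.
All these edges have $\rho\leq\epsilon$, and one of them, say $e$, has a smaller gap under $\psi$.
By (c), the payoff of $S_e$ decreases and $\re_{\bx_\psi}(S_e)<\epsilon$.
Every pair of a coalition is an edge or $(s,t)$.
So by \eqref{eq:pairs} and (b), every coalition whose payoff changes has relative excess at least $\epsilon$ under $\phi$.
Lemma \ref{lem:lex} shows that $\bx_\phi$ is better than $\bx_\psi$.
\end{proof}

Since all worths are at most $\tau$, condition (b) holds for every edge with $\rho(e)=\gap(e)/\tau$.
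Call an edge $(u,v)$ \emph{ordinary} if it is incident with $s$ or $t$, or if the entry of $v$ equals the exit of $u$.
For an ordinary edge, this value of $\rho$ also satisfies (c).
In the first case, take the private arcs of the lanes and the private arc corresponding to the edge.
In the second case, reroute one lane through the jump $(v,u)$.

\begin{lemma}\label{lem:reach}
Let $H$ be a digraph on $\{1,\dots,\tau\}$ with a list of queries $(j,i)$, $j\neq i$.
In linear time one can build a lane network with one distinguished player per query, whose payoff in $\bx^*$ is $1/3$ if $j$ reaches $i$ in $H$, and $\tau/(3\tau-1)$ otherwise.
\end{lemma}
\begin{proof}
Use the arcs of $H$ as connectors.
For each query $(j,i)$, create a node $u$ with entry and exit $j$, a node $v$ with entry and exit $i$, and the edge $(u,v)$.
The distinguished player is $(s_j,u)$.
Let $w=\tau$ if $j$ reaches $i$, and $w=\tau-1$ otherwise.
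Put
\[
\phi(u)=1-\phi(v)=\frac{\tau}{2\tau+w},\qquad \rho(u,v)=\frac{\gap(u,v)}{w}=\frac{1}{2\tau+w},
\]
and $\rho=\gap/\tau$ on ordinary edges.
Then (a) holds.
For (c), use the path $s,s_i,v,u,t_j,t$ and the lanes other than $i$ and $j$.
If $w=\tau$, add a path $s,s_j,\dots,s_i,t_i,t$ along connectors.

Condition (b) needs proof only when $w=\tau-1$ and $\gamma(S)=\tau$.
Suppose that $(v,u)$ is the only jump of $\mathcal{P}_S$, and let $X$ be the set reachable from $j$ in $H$.
The $|X|$ paths that start with an arc $(s,s_l)$, $l\in X$, avoid the jump because $i\notin X$.
So they end with arcs $(t_l,t)$, $l\in X$.
The path through the jump also ends with such an arc, contradicting disjointness.
Hence $\mathcal{P}_S$ has two jumps.
Each has gap at least $(\tau-1)/(3\tau-1)$, so $\re(S)\geq1/(3\tau-1)$.
\end{proof}

\subsection{The amplifier}

We now describe the main construction.
Its input consists of $\tau\geq2$, an even integer $W\geq2$, an integer $k\geq1$, and a monotone circuit with binary gates $1,\dots,g$.
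The inputs of each gate are constants or earlier gates, and gate $g$ is the output.
Put
\[
\theta=\frac{1}{20g},\quad \ell_k=20g,\quad \ell_i=\lceil(1+2/\tau)\ell_{i+1}\rceil\ \ (1\leq i<k),\quad L=3\tau Wk\ell_1,\quad R=20gWL.
\]
A \emph{spring} of length $\ell$ from $a$ to $b$ is a path of $\ell$ edges whose internal nodes are new.
Nodes have entry $1$ and exit $1$ unless stated otherwise.
We build $G$ together with a potential $\phi$, and call $\phi(v)$ the \emph{position} of $v$.
Positions will increase strictly along all edges, so $G$ is acyclic.

\medskip\noindent\emph{Rulers.}
Add two springs of length $R$ from $s$ to $t$, with all gaps $1/R$.
The nodes of the second have entry $2$ and exit $2$, and $w$ denotes its node at $1/2+2/L$.
On the first, the nodes at $1/2$ and $1/2-\theta$ represent the constants true and false, and $v_{0,j}$ denotes the node at $j/W$ for $0<j<W$.

\medskip\noindent\emph{Gates.}
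Add a node for each gate $i$, and let $L_i=(2g-i)L$.
An OR gate has edges from its inputs and a spring of length $L_i-1$ to $t$.
An AND gate has edges to its inputs and a spring of length $L_i-1$ from $s$.
For an OR gate let $1-y_i$ be the largest input position, and for an AND gate let $y_i$ be the smallest.
Place the new nodes so that the spring, and the edge at that input, have all gaps equal to $y_i/L_i$.
Let $o$ be the node of gate $g$.

By induction, gate $i$ lies within $i/(gL)$ of $1/2$ if it is true, and within $i/(gL)$ of $1/2-\theta$ if it is false.
Hence $|y_i-1/2|\leq2\theta$ and
\[
\frac{y_i}{y_{i+1}}\leq\frac{5g+1}{5g-1}\leq1+\frac{1}{2g}\leq\frac{L_i}{L_{i+1}}.
\]
It follows that
\begin{equation}\label{eq:gates}
1/R\leq y_1/L_1\leq\dots\leq y_g/L_g\leq1/L.
\end{equation}

\medskip\noindent\emph{Link.}
The construction has three versions, each with a number $z$.
\begin{itemize}
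\item In version I, nothing is added and $z=\infty$.
\item In version II, the connector $(s_2,s_1)$ is added and $z=0$.
\item In version III, the edge $(o,w)$, called the \emph{switch}, is added and $z$ is its gap.
Then $1/L\leq z\leq3/L$ if the circuit is true, and $z\geq\theta$ if it is false.
\end{itemize}
Call the network \emph{open} if $z\leq3/L$ and \emph{closed} if $z\geq\theta$.

\medskip\noindent\emph{Grid.}
Let $v_{i,0}=s$ and $v_{i,W}=t$ for $0\leq i\leq k$.
For $1\leq i\leq k$ and $0<j<W$, add a spring of length $4\ell_i$ from $v_{i-1,j-1}$ to $v_{i-1,j+1}$, and name its middle node $v_{i,j}$.
The first $\ell_i$ internal nodes of this spring have entry $1$ and exit $2$.
The $\ell_i$ edges of the spring that leave these nodes are \emph{marked}.
They all lie in its lower half.
Every edge other than the marked edges and the switch is ordinary.

Define the \emph{tension} of an edge with gap $d$ to be $\min\{\frac{\tau}{\tau-1}d,\ d+z\}$ if it is marked, and $d$ otherwise.
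Thus a marked edge of tension $\omega$ has gap $\omega-\min\{\omega/\tau,z\}$.
Row by row, place the internal nodes of each grid spring so that all its edges have the same tension $\omega_{i,j}$.
Writing $\phi_{i,j}=\phi(v_{i,j})$, this means
\begin{equation}\label{eq:span}
\phi_{i-1,j+1}-\phi_{i-1,j-1}=4\ell_i\omega_{i,j}-\ell_i\min\{\omega_{i,j}/\tau,z\}.
\end{equation}
There is a unique positive solution whenever the left side is positive, which the next proof confirms.
Let $r=1-1/(2\tau)$.

\begin{lemma}\label{lem:grid}
In an open network, $|\phi_{i,j}-j/W|\leq1/(2\tau W)$.
In a closed network,
\begin{equation}\label{eq:walk}
\phi_{i,j}=\frac{\phi_{i-1,j-1}+r\phi_{i-1,j+1}}{1+r}\qquad(1\leq i\leq k,\ 0<j<W).
\end{equation}
In both cases, $\omega_{1,j}\geq1/R$ and $\omega_{i+1,j\pm1}\geq\omega_{i,j}$ whenever these are defined.
\end{lemma}
\begin{proof}
By \eqref{eq:span}, $\omega_{1,j}\geq1/(2W\ell_1)\geq1/R$.

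First let the network be open.
The total gaps of the two halves of a grid spring differ by at most $\ell_1z\leq1/(\tau Wk)$.
So its middle node is within $1/(2\tau Wk)$ of the average of its ends, and the bound on $\phi_{i,j}$ follows by induction on $i$.
Now \eqref{eq:span} gives
\[
\frac{2}{W}\Big(1-\frac{1}{2\tau}\Big)\leq4\ell_i\omega_{i,j}\leq\frac{2}{W}\Big(1+\frac{1}{\tau}\Big).
\]
The ratio of these bounds is at most $1+2/\tau\leq\ell_i/\ell_{i+1}$, which proves the claim on tensions.

Now let the network be closed.
By \eqref{eq:span}, $\omega_{i,j}\leq1/(3\ell_i)\leq z$.
The lower half of the spring therefore has total gap $2r\ell_i\omega_{i,j}$, and the upper half has total gap $2\ell_i\omega_{i,j}$.
This gives \eqref{eq:walk}.
Let $d_{i,j}=\phi_{i,j}-\phi_{i,j-1}$ for $1\leq j\leq W$, and put $d_{i,0}=rd_{i,1}$ and $d_{i,W+1}=d_{i,W}/r$.
Then
\[
d_{i+1,j}=\frac{d_{i,j-1}+rd_{i,j+1}}{1+r}\qquad(1\leq j\leq W).
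\]
By induction, all $d_{i,j}$ are positive and $d_{i,j+1}/d_{i,j}\in[r,1/r]$ for $0\leq j\leq W$.
Consequently $d_{i+1,j}\geq rd_{i,j}$.
Since $\omega_{i,j}=(d_{i-1,j}+d_{i-1,j+1})/(2(1+r)\ell_i)$, we get
\[
\omega_{i+1,j\pm1}/\omega_{i,j}\geq r^2\ell_i/\ell_{i+1}\geq(1-1/\tau)(1+2/\tau)\geq1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:isnucleon}
In all three versions, $\bx_\phi=\bx^*$.
\end{lemma}
\begin{proof}
We apply Lemma \ref{lem:verify} with $\rho$ equal to the tension divided by $\tau$.

Condition (a).
Each node $v$ was created with one spring, say of tension $\omega$, and has an entering and a leaving edge of that tension.
The first and last edges of every spring are ordinary, so $(s,v)$ and $(v,t)$ have tension at least $\omega$.
The edges between gates and their inputs, and the switch, have tension at least that of the springs of both ends, by \eqref{eq:gates}.
The first and last edges of grid springs have the same property by Lemma \ref{lem:grid}.
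This covers all edges at $v$.

Condition (b).
Only a marked edge $e=(u,v)$ needs proof.
Let it have gap $d$ and tension $\omega$, and let $\mathcal{P}_S$ use the jump $(v,u)$.
If $\gamma(S)\leq\tau-1$, then $\re(S)\geq d/(\tau-1)\geq\omega/\tau$.
So assume that $\gamma(S)=\tau$.
We show that the pairs of $S$ have total gap at least $\omega$.
This is immediate in version II, where $\omega=d$.
In the other versions, consider the path that uses $(v,u)$.
If it leaves $u$ by another jump, that jump belongs to the same spring, and both gaps are at least $\omega/2$.
Otherwise it ends with $u,t_2,t$.
Then the path of $\mathcal{P}_S$ that starts with $(s,s_2)$ either is this path or cannot end with $(t_2,t)$.
In both cases it leaves the set consisting of $s_2$, $t_2$ and the second ruler by an arc other than $(t_2,t)$.
The only such arc is the jump of the switch.
So we are in version III, and the total gap is at least $d+z\geq\omega$.

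Condition (c).
In each case below, we take the private arcs of lanes $3,\dots,\tau$ and of the listed paths.
For the switch, use $s,s_2,w,o,t_1,t$ and $s,s_1,u,t_2,t$, where $u$ is any grid node with exit $2$.
The relative excess is $z/\tau$.
For a marked edge $(u,v)$ with gap $d$, use $s,s_1,v,u,t_2,t$.
The relative excess is at most $d/(\tau-1)$, which suffices unless the tension is $d+z$.
In that case add $s,s_2,s_1,t_1,t$ in version II, or $s,s_2,w,o,t_1,t$ in version III.
The relative excess becomes $(d+z)/\tau$.
The only further gap involved is that of the switch, whose value of $\rho$ is $z/\tau<(d+z)/\tau$.
\end{proof}

It remains to choose the size of the grid.

\begin{lemma}\label{lem:gap}
There are constants $c>0$ and $n_0$ with the following property.
Given $n\geq n_0$ in unary, $2\leq\tau\leq n^{1/20}$, and a circuit with $g\leq n^{1/20}$ gates, one can construct in logarithmic space all three versions on a common set of $n$ players, a player $e$ and a rational $\alpha$, such that
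\[
x^*(e)\geq\alpha\ \text{ if the network is open},\qquad
x^*(e)\leq\alpha-c\min\Big\{1,\sqrt{\tfrac{\ln n}{\tau}}\Big\}\ \text{ if it is closed}.
\]
Moreover, for every fixed rational $\delta\in(0,1)$ there is $c_\delta>0$ such that, if $\tau\leq c_\delta\ln n$, these two bounds can be replaced by $x^*(e)\geq1-\delta$ and $x^*(e)\leq\delta$.
\end{lemma}
\begin{proof}
Let $A\geq4$ be a constant, let $k=\tau\lfloor(\log_2n)/6\rfloor$, and let $W$ be the largest even integer with $W^2\leq k/A$.
As $n$ grows, $W\to\infty$ and $W/\tau=\Theta(\sqrt{(\ln n)/\tau})$, uniformly in $\tau$.
From $\ell_i+\tau/2\leq(1+2/\tau)(\ell_{i+1}+\tau/2)$ we get $\ell_1\leq(20g+\tau)\exp(2k/\tau)\leq(20g+\tau)\sqrt{n}$.
The number of nodes is therefore
\[
O(g^2WL)=O(g^3\tau^4\sqrt{n}\log^2n)=o(n).
\]
Add copies of $(s_1,t_1)$ until there are $n$ players.
All parameters have $O(\log n)$ bits, and the network can be written down without computing the positions of gates or grid nodes.
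So logarithmic space suffices.

We take $e=(s_1,v_{k,j})$ for an index $j$ chosen below.
By Lemma \ref{lem:isnucleon}, $x^*(e)=\phi_{k,j}$.
In an open network, this is at least $\alpha=j/W-1/(2\tau W)$.

Consider a closed network.
Let $X_0=j,X_1,\dots$ be the random walk on $\{0,\dots,W\}$ that steps down with probability $1/(1+r)$, steps up otherwise, and is absorbed at $0$ and $W$.
By \eqref{eq:walk}, $\phi_{k,j}=\mathbb{E}[X_k]/W$.
Before absorption, each step raises the expectation of $(W-X_i)^2$ by at least $1$.
Hence the walk is unabsorbed at time $k$ with probability at most $W^2/k\leq1/A$.
Let
\[
h(j)=\frac{r^{-j}-1}{r^{-W}-1},\qquad b(j)=\frac{j}{W}-h(j).
\]
Then $h(X_i)$ is a martingale, and $b$ is concave with $b(0)=b(W)=0$.
Therefore
\begin{equation}\label{eq:closed}
\phi_{k,j}=h(j)+\mathbb{E}[b(X_k)]\leq h(j)+\frac{\max b}{A}.
\end{equation}

For the first claim, let $A=4$ and $j=W/2$.
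Concavity gives $\max b\leq2b(W/2)$, so
\[
\frac12-\phi_{k,j}\geq\frac{b(W/2)}{2}=\frac12\Big(\frac12-\frac{1}{1+r^{-W/2}}\Big)\geq\frac14\tanh\frac{W}{8\tau}=\Omega\big(\min\{1,W/\tau\}\big).
\]
The term $1/(2\tau W)$ in $\alpha$ is at most $\min\{1,W/\tau\}/(2W)$, which is negligible.

For the second claim, let $A=\lceil4/\delta\rceil$ and $j=W-\lceil\delta W/4\rceil$.
Since $h(j)\leq r^{W-j}$, inequality \eqref{eq:closed} gives $\phi_{k,j}\leq\exp(-\delta W/(8\tau))+\delta/4$.
If $c_\delta$ is small enough, then $n$, $W$ and $W/\tau$ are all large.
So this bound is at most $\delta$, and $\alpha\geq1-\delta$.
\end{proof}

\section{The approximate core and nucleon of $\Gamma_D$}
\label{sec:main}

We can now state the main results.
Recall that all networks have unit capacities and satisfy Assumption \ref{ass}, that $\bx^*=\frac{\sigma_N}{\sigma_E}\eta(\Gamma_D)$, and that $\bx^\circ$ is the center of $\frac{\sigma_N}{\sigma_E}\mathcal{C}_{\epsilon^*}(\Gamma_D)$.
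The constants $c$, $c_\delta$ and $n_0$ are those of Lemma \ref{lem:gap}.

\begin{theorem}\label{thm:near}
Let $\Gamma_D$ be a flow game with $n$ players and tight value $\tau$.
Then
\[
\|\bx^*-\bx^\circ\|_\infty\leq\min\big\{1,\ 20\sqrt{(\ln n)/\tau}\big\}.
\]
If the core of $\Gamma_D$ is non-empty, then $\bx^*=\bx^\circ$.
\end{theorem}
\begin{proof}
Both points lie in $[0,1]^N$, which settles the case $\tau=1$.
For $\tau\geq2$, combine Lemmas \ref{lem:center}, \ref{lem:stability} and \ref{lem:balanced}, using $K-1\leq4/\tau$.
A non-empty core gives $\tau=\sigma_N\geq2$ and $K=1$.
\end{proof}

The next theorem shows that, for $2\leq\tau\leq n^{1/20}$, no rule based on the optimal approximate core alone improves this bound by more than a constant factor.

\begin{theorem}\label{thm:example}
Let $n\geq n_0$ and $2\leq\tau\leq n^{1/20}$.
There are two acyclic networks on the same $n$ players that differ in one public arc and have the following properties.
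\begin{enumerate}[label=\roman*)]
\item Both have maximum flow $\tau$ and tight value $\tau$.
They have the same $\epsilon^*$ and the same optimal approximate core.
\item Some coordinate of $\bx^*$ differs between them by at least $c\min\{1,\sqrt{(\ln n)/\tau}\}$.
\end{enumerate}
For fixed rational $\delta\in(0,1)$ and $\tau\leq c_\delta\ln n$, this coordinate can be made at most $\delta$ in one network and at least $1-\delta$ in the other.
\end{theorem}
\begin{proof}
Take versions I and II in Lemma \ref{lem:gap}, for any circuit with one gate.
They differ in one connector, which gives i).
The first is closed and the second is open, which gives the remaining claims.
\end{proof}

A parallel algorithm may inspect the whole network, yet it faces the same threshold.

\begin{theorem}\label{thm:parallel}
Let $\tau=\tau(n)\geq2$ be an integer function computable in logarithmic space from $n$ in unary.
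Consider flow games with $n$ players and tight value $\tau(n)$.
\begin{enumerate}[label=\roman*)]
\item If $\tau\leq\log^{O(1)}n$, then $\bx^*$ can be estimated in $\mathsf{NC}$ with error at most $\min\{\frac12,40\sqrt{(\ln n)/\tau}\}$.
\item If $\tau\leq n^{1/20}$ for all large $n$, then estimating $\bx^*$ with error at most $\frac{c}{3}\min\{1,\sqrt{(\ln n)/\tau}\}$ is $\mathsf{P}$-hard.
\item If $\tau=o(\log n)$, then estimating $\bx^*$ with any fixed error below $1/2$ is $\mathsf{P}$-hard.
\end{enumerate}
Both lower bounds hold on acyclic networks with maximum flow $\tau$.
\end{theorem}
\begin{proof}
For i), use the constant estimate $1/2$, or use Lemma \ref{lem:sweeps} with $q=\tau$ together with Theorem \ref{thm:near}.
For ii) and iii), recall that evaluating a monotone circuit is $\mathsf{P}$-complete under logspace reductions \cite{Gold77}.
Given a circuit with $g$ gates, let $n$ be the larger of $g^{20}$ and a sufficiently large constant, and build version III in Lemma \ref{lem:gap}.
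The network is open if the circuit is true and closed otherwise.
In ii), the two ranges for $x^*(e)$ are separated by more than twice the error, so one comparison decides the circuit.
The same holds in iii) when $\delta$ is small enough.
\end{proof}

These lower bounds depend on the emptiness of the core, and hence on public arcs.
When the core is non-empty, Theorem \ref{thm:near} and Lemma \ref{lem:sweeps} give every inverse polylogarithmic error in $\mathsf{NC}$, whatever the value of $\tau$.

Our last result concerns sequential time.
The \emph{$k$-Cycle Hypothesis} \cite{AHRVW19} states that for every $\delta>0$ there is a $k$ such that no randomized algorithm detects a directed cycle of length $k$ in a digraph with $m$ arcs in time $O(m^{2-\delta})$.

\begin{theorem}\label{thm:quadratic}
Suppose that $\bx^*$ can be estimated with error at most $1/(18\sigma_E)$ in time $T(m)$ on networks with at most $m$ arcs.
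Then $p$ reachability queries in a digraph with at most $p$ vertices and $p$ arcs can be answered in time $T(O(p))+O(p)$.
Under the $k$-Cycle Hypothesis, $T(m)$ is not $O(m^{2-\delta})$ for any $\delta>0$.
\end{theorem}
\begin{proof}
In Lemma \ref{lem:reach} we have $\sigma_E=\tau$, and the two possible payoffs differ by $1/(9\tau-3)>1/(9\tau)$.
This proves the first claim.
The second follows by color coding \cite{AYZ95}.
Color the vertices of a digraph uniformly at random from $\mathbb{Z}_k$, and keep the arcs that raise the color by one.
Split every vertex of color $0$ into a source copy and a sink copy, and query whether the former reaches the latter.
A positive answer yields a $k$-cycle, and a given $k$-cycle yields a positive answer with probability at least $k^{-k}$.
For fixed $k$, a constant number of repetitions suffices.
\end{proof}

\end{document}
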